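# The Complexity of Mixed-Integer Dual Network Problems with Several Capacities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear optimization subject to difference constraints $x_u-x_v\ge b_{uv}$, where each variable is either continuous or a multiple of one of the integer capacities $B_1<\dots<B_m$. The mixing-MIR set is the case in which the constraint graph is a star. Let $n$ bound the number of variables, constraints, and capacities, write $B_i/\mathrm{lcm}(B_1,\dots,B_{i-1})=p_i/q_i$ in lowest terms, and let $\kappa=\prod_{i\ge2}\min\{p_i,nq_i\}$. We solve the problem with $(n\kappa)^{O(1)}$ arithmetic operations, including rounding. Conversely, for *every* capacity vector and every $n$ at least its encoding length, we encode 3-SAT with $\frac16\log_2\kappa$ variables in an instance of size polynomial in $n$. Under a nonuniform form of the exponential time hypothesis, this identifies all classes of capacities for which the problem is polynomial. Without any hypothesis, the problem is strongly polynomial for every fixed number of divisible capacities, and NP-hard for two capacities $q$ and $q+1$, with $q$ part of the input. For two capacities and no continuous variables, we prove the corresponding upper and lower bounds with $\kappa$ replaced by a product over the continued fraction of $B_2/B_1$.

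**Keywords:** mixed-integer programming, mixing set, dual network set, divisible capacities, submodular minimization, computational complexity

## 1 Introduction

Many cutting planes and reformulations of mixed-integer programming come from simple sets with two variables per constraint. The standard example is the mixing-MIR set, defined by the inequalities $x+B_iy_{ij}\ge b_{ij}$, where $x\ge0$ is continuous and the $y_{ij}$ are integer.

Günlük and Pochet [10] described its convex hull for one capacity. Zhao and de Farias [21] studied its polar for $m$ capacities and showed that optimization is polynomial in three cases:

- the capacities are divisible, that is, $B_1|\cdots|B_m$, and $B_m/B_1$ is polynomially bounded;
- the capacities are divisible and $m$ is fixed;
- $m=2$ and the reduced numerator of $B_2/B_1$ is polynomially bounded.

They asked what happens for general capacities and for more general models. For the mixing-MIR set itself, the divisible case was later solved for all $m$ [4, 5, 22], and the general case was shown to be NP-hard when $m$ is part of the input [9]. Deppert et al. [7] obtained the same contrast for feasibility with two-sided constraints.

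A second line of work keeps a single capacity and enlarges the constraint graph. Conforti et al. [3] gave extended formulations, not always compact, for the resulting *dual network sets*. Zambelli [20] recently proved that optimization over them is strongly polynomial. For several capacities on general graphs, the algorithms we know of are pseudo-polynomial, such as that of Hochbaum and Naor [11].

Here we allow both an arbitrary graph and arbitrary capacities. Let $B=(B_1,\dots,B_m)$ be an increasing vector of positive integers, with encoding length $\langle B\rangle\ge 2$. Let $V$ be partitioned into $V_0,\dots,V_m$, and let $E$ be a set of arcs on $V\cup\{0\}$. We put $x_0=0$, so that arcs at node $0$ express bounds. For integers $b_{uv}$, define

$$D=\{x\in\Re^V: x_v\in B_iZ \text{ for } v\in V_i,\ i\ge1\},\qquad S=\{x\in D: x_u-x_v\ge b_{uv},\ uv\in E\}.$$

The variables in $V_0$ are continuous. We study the problem $Opt(c,S)$: $\min\{cx:x\in S\}$, with $c$ rational.

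One application is lot-sizing with linear costs in an assembly system where each item is made either continuously or in full batches. With cumulative production as the variables, every stock level and every production quantity is a difference of two variables, up to a constant.

Let $n\ge\max\{2,m,|V|+|E|\}$ and $L_i=\mathrm{lcm}(B_1,\dots,B_i)$. For $i\ge2$, write $B_i/L_{i-1}=p_i/q_i$ in lowest terms, so that

$$L_i=p_iL_{i-1}=q_iB_i. \tag{1}$$

Our results are stated in terms of

$$\kappa=\kappa(B,n)=\prod_{i=2}^m\min\{p_i,\,nq_i\}. \tag{2}$$

Theorem 1 solves $Opt(c,S)$ with $(n\kappa)^{O(1)}$ arithmetic operations. Throughout, rounding counts as an arithmetic operation, also when we say "strongly polynomial". Since $\kappa$ is polynomially bounded in the three cases of [21], all three extend from stars to arbitrary graphs. The case of [20] has $\kappa=1$.

Theorem 2 is a converse that holds for each capacity vector separately. For $n\ge\langle B\rangle$, it encodes any 3-SAT instance with $\frac16\log_2\kappa$ variables in an instance with capacities $B$ and size polynomial in $n$. Under the nonuniform exponential time hypothesis stated in Section 3, Theorem 1 is therefore optimal up to a polynomial, and no class of capacities is tractable on all graphs unless Theorem 1 already shows it to be. Without any hypothesis, we obtain NP-hardness for two capacities and a lower bound $\kappa^{\Omega(1)}$ on the worst-case size of descriptions of the polar.

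Some of the tools are known. The algorithm applies proximity [6, 14] and submodular minimization [15, 17] recursively, and we claim nothing new for $m=1$. The folding device in Lemma 4 is that of Ben-Tal and Nemirovski [1] and Yarotsky [18]. Lemmas 4 and 5 are related to the parametric network problems with exponentially many breakpoints of Zadeh [19] and Carstensen [2]. Disser and Skutella [8] used such behavior to encode NP-hard problems in the execution of flow algorithms.

Section 2 gives the algorithm, and Section 3 gives the lower bounds. Section 4 treats two capacities without continuous variables, where the answer is different, and lists open questions.

## 2 An Algorithm for Arbitrary Capacities

In this section we prove the upper bound. Lemma 1 restricts the variables with the largest capacities to a few values each. Lemma 2 finds the best combination of these values without enumerating the combinations. Algorithm 1 applies the two lemmas to one block of capacities at a time.

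A *tension function* is a finite sum $f(x)=\sum g_{uv}(x_u-x_v)$, where $u,v\in V\cup\{0\}$ and each $g_{uv}:\Re\to\Re\cup\{+\infty\}$ is convex. Linear objectives, difference constraints, and bounds can all be written in this form. A tension function is submodular:

$$f(x\vee x')+f(x\wedge x')\le f(x)+f(x'),$$

where $\vee$ and $\wedge$ denote the componentwise maximum and minimum.

**Lemma 1** *Let $\bar x$ minimize a tension function $f$ over $\Re^V$, let $f(x)<\infty$, and let $L>0$. There is a point $x'\in x+LZ^V$ with $f(x')\le f(x)$ and $\|x'-\bar x\|_\infty\le nL$, such that $x'_v=x_v$ whenever $x_v=\bar x_v$.*

**Proof** Let $d=x-\bar x$, and sort the numbers $d_v$ together with $d_0=0$. If consecutive numbers differ by less than $L$, take $x'=x$.

Otherwise, choose a gap of length at least $L$, and let $U$ be the set of nodes on the side of the gap that does not contain node $0$. Suppose that $U$ is the upper side; the other case is symmetric. Then $d_u-d_v\ge L$ for $u\in U$ and $v\notin U$. Convexity of the terms that join $U$ to its complement gives

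$$f(x-L\mathbf 1_U)+f(\bar x+L\mathbf 1_U)\le f(x)+f(\bar x).$$

Hence $f(x-L\mathbf 1_U)\le f(x)$. Replacing $x$ by $x-L\mathbf 1_U$ decreases $\|d\|_1$ by at least $L$ and does not change the components with $d_v=0$. The process therefore ends at the required point. □

**Lemma 2** *Let $f$ be finite and submodular on $\prod_v A_v$, where $A_v\subseteq\Re$. Partition each $A_v$ into nonempty cells $A_v(1)<\dots<A_v(r_v)$, and suppose that the minima*

$$F(t)=\min\{f(x):x_v\in A_v(t_v)\ \forall v\}$$

*are attained. Then $F$ can be minimized with $(\sum_v r_v)^{O(1)}$ evaluations of $F$ and arithmetic operations.*

**Proof** If $x$ and $x'$ lie in the cells indexed by $t$ and $t'$, then $x\vee x'$ and $x\wedge x'$ lie in the cells indexed by $t\vee t'$ and $t\wedge t'$. Thus $F$ is submodular. Its domain is a product of chains, which is an explicitly given ring family on $\sum_v(r_v-1)$ elements. A submodular function on such a family can be minimized in strongly polynomial oracle time [15]. □

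Call an index $j$ a *leader* if $j=1$ or $p_j>nq_j$. The leaders split $\{1,\dots,m\}$ into *blocks* of consecutive indices, each beginning with its only leader. For a block $\{j,\dots,i\}$, let $R=nL_i/B_j$.

By (1), $R=nq_jp_{j+1}\cdots p_i$ if $j>1$, and $R=np_2\cdots p_i$ if $j=1$. Consequently,

$$R\ge n\ \text{ for every block},\qquad \prod_{\text{blocks}}R=n\kappa. \tag{3}$$

**Example 1** Let $B=(4,\ 6,\ 12\cdot10^6,\ 18\cdot10^6)$ and $n=100$. The fractions $p_i/q_i$ are $3/2$, $10^6/1$, and $3/2$. The blocks are $\{1,2\}$ and $\{3,4\}$, each with $R=300$. Thus $\kappa=900$, although $L_4/B_1=9\cdot10^6$. □

Write $a^+=\max\{a,0\}$. For a penalty $W>0$ to be chosen later, let

$$f(x)=cx+W\sum_{uv\in E}(b_{uv}-x_u+x_v)^+. \tag{4}$$

Minimizing $f$ over a box with integer bounds is the dual of a minimum cost flow problem. An integral minimizer can thus be found in strongly polynomial time [16].

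Algorithm 1 receives an index $i$, which is either $0$ or the last index of a block, and a box $K$ with integer bounds. The box meets $D$ and fixes all variables in $V_{i+1}\cup\dots\cup V_m$. The output is an integral minimizer of $f$ over $K\cap D$.

**Algorithm 1** $\mathrm{Solve}(i,K)$

1. Find an integral minimizer $\bar x$ of $f$ over $K$. If $i=0$, return $\bar x$.
2. Let $\{j,\dots,i\}$ be the block of $i$, and let $U=V_j\cup\dots\cup V_i$.
3. For $v\in U$, let $A_v$ be the set of values of $x_v$ allowed by $K\cap D$ that are within $nL_i$ of $\bar x_v$.
4. For $t\in\prod_{v\in U}A_v$, let $K(t)$ be the box obtained from $K$ by fixing $x_U=t$. Minimize $F(t)=\min\{f(x):x\in K(t)\cap D\}$ by Lemma 2, evaluating $F(t)$ with $\mathrm{Solve}(j-1,K(t))$.
5. Return the solution found for a minimizing $t$. □

**Theorem 1** *$Opt(c,S)$ can be solved with $(n\kappa)^{O(1)}$ arithmetic operations, on numbers whose length is polynomial in $n\kappa$ and the length of the input. The exponent is an absolute constant.*

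**Proof** We first verify Algorithm 1 by induction on $i$. For $i=0$ we have $K\subseteq D$. For $i>0$, apply Lemma 1 with $L=L_i$ to $f$ restricted to $K$. The fixed variables do not move, and the capacities of the other discrete variables divide $L_i$. Hence some minimizer over $K\cap D$ satisfies $x_v\in A_v$ for all $v\in U$. Lemma 2 applies in Step 4, with singleton cells for $v\in U$ and a single cell for every other variable. This proves correctness.

Each $A_v$ has at most $2nL_i/B_j+1=2R+1$ elements. Since $R\ge n\ge2$, one call performs $R^{O(1)}$ operations and recursive calls. By (3), the total is $(n\kappa)^{O(1)}$. The values of $F$ have length polynomial in the input at every depth, which gives the bound on the numbers. Euclid's algorithm finds $p_i$ and $q_i$ in $O(1+\log\min\{p_i,q_i\})$ steps, which is also within the bound.

To solve $Opt(c,S)$, begin with its linear relaxation. If the relaxation is infeasible, so is the problem. If it is unbounded, it has an improving ray with components in $L_mZ$. The problem is then unbounded or infeasible, and we decide which by solving it with $c=0$.

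Otherwise, let $\bar x$ be an integral optimum of the relaxation, and put

$$K=\{x:\|x-\bar x\|_\infty\le nL_m\},\qquad W=1+2nL_m\|c\|_1 .$$

If $S\ne\emptyset$, then $K$ contains an optimal solution by Lemma 1. An integral point that violates a constraint pays a penalty of at least $W$, which exceeds the variation of $cx$ on $K$. Therefore $\mathrm{Solve}(m,K)$ returns an optimal solution if $S\ne\emptyset$, and a point outside $S$ otherwise. □

**Corollary 1** *On arbitrary graphs, $Opt(c,S)$ is strongly polynomial if $L_m/B_1$ is bounded by a polynomial of $n$. It is also strongly polynomial if $m$ is fixed and the $q_i$ are bounded by a polynomial of $n$. In particular, it takes $n^{O(m)}$ operations for $m$ divisible capacities.* □

## 3 A Matching Lower Bound

In this section we show that each factor of (2) can carry a number of Boolean variables proportional to its logarithm. Lemmas 3 and 4 express some nonlinear costs through difference constraints. Lemma 5 uses them to extract many bits from the offset between two nondivisible grids. We assemble the reduction in Theorem 2, and then draw its consequences for algorithms and for the polar.

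We begin with a small case that shows the mechanism.

**Example 2** Consider a graph with edges $e_1,\dots,e_r$, and capacities $1,2,\dots,2^r$. Take an integer variable $X$ and, for each node $u$, an integer variable $x_u$ with $0\le x_u-X\le1$. For $e_j=uv$, charge

$$\mathrm{dist}(x_u,2^jZ)+\mathrm{dist}(x_v+2^{j-1},2^jZ).$$

Each distance is modeled by a pendant path, since

$$\mathrm{dist}(x,2^jZ)=\min\{2w-x-y: w\ge x,\ w\ge y,\ y\in2^jZ\}.$$

The charge equals $2^{j-1}\pm(x_u-x_v)$, where the sign is determined by the binary digit of $X$ of weight $2^{j-1}$. These digits are independent, so the optimum is $2^r-1$ minus the size of a maximum cut. Thus the divisible case, which is polynomial on stars, is NP-hard on trees. □

Suppose that some variables and constraints have been introduced. A function $\phi$ on their feasible set is *representable* if we can add variables and difference constraints, and give an affine function $\Lambda$, so that at every old feasible point the minimum of $\Lambda$ over the new variables is attained and equals $\phi$. Affine functions are representable, and so are nonnegative combinations of representable functions. New variables are continuous unless we say otherwise.

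A variable $y$ *admits switches of step $H$* if we can add a variable $y'$, with auxiliary variables and constraints as needed, whose possible values at every old feasible point are exactly $y$ and $y+H$. We call the affine expression $s=(y'-y)/H\in\{0,1\}$ a *switch at $y$*.

We can require a variable to lie in $L_iZ$ by equating it with $i$ variables of capacities $B_1,\dots,B_i$. Hence, if $H$ is one of the $B_i$ or $L_i$, any variable $y\in HZ$ admits switches of step $H$: take $y'\in HZ$ with $0\le y'-y\le H$.

**Lemma 3** *Let $x$ and $y$ be variables, and let $\alpha$ and $\rho$ be integers.*

*(a) The function $(x-y-\rho)^+$ is representable.*

*(b) If $s$ is a switch of step $H$ at $y$, and $\alpha\le x-y\le\alpha+H$ at all feasible points, then $-s(x-y)$ is representable.*

*(c) If $y$ admits switches of step $H$, and $0\le x-y\le H$ at all feasible points, then every continuous piecewise linear function of $x-y$ with integer breakpoints is representable. Each breakpoint needs at most one switch and one further variable.*

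**Proof** For (a), minimize $w-y-\rho$ subject to $w\ge x$ and $w\ge y+\rho$.

For (b), impose $w\ge x$ and $w\ge y'+\alpha$. The least $w$ is $x$ if $s=0$, and $y+H+\alpha$ if $s=1$. So the minimum of $w-x-(\alpha+H)s$ is $-s(x-y)$.

For (c), a new switch $s$ at $y$ gives

$$-(x-y-\rho)^+=\min_{s\in\{0,1\}}\{-s(x-y)+\rho s\},$$

which is representable by (b). The function in (c) is an affine function plus a linear combination of terms $(x-y-\rho)^+$, and both signs are now available. □

**Lemma 4** *Let $g$ and $r$ be positive integers. Suppose that $\theta=(z-y)/g$ is an integer with $|\theta|\le2^r$ at all feasible points. Then $\theta^2$ is representable with $O(r)$ variables and constraints.*

**Proof** Let $u_0=z$, $v_0=y$, and $h_j=2^{r-j}$. For $j=1,\dots,r$, add variables $u_j,v_j$ with

$$u_j\ge\max\{u_{j-1},v_{j-1}\},\qquad v_j\le\min\{u_{j-1},v_{j-1}\}+gh_j. \tag{5}$$

These are four difference constraints. Let $\theta_j=(u_j-v_j)/g$, and require $|\theta_r|\le1$.

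By (5), $\theta_j+h_j\ge|\theta_{j-1}|$. Squaring and summing gives

$$\theta^2\le\theta_r^2+\sum_{j=1}^r(2h_j\theta_j+h_j^2)\le|\theta_r|+\sum_{j=1}^r(2h_j\theta_j+h_j^2). \tag{6}$$

If equality holds throughout (5), then by induction $\theta_j$ is an integer with $|\theta_j|\le h_j$. In particular $\theta_r\in\{-1,0,1\}$, and equality holds throughout (6). Thus $\theta^2$ is the minimum of the right side of (6), which is representable by Lemma 3(a). □

Difference constraints alone cannot force two switches at the same variable to be complementary. The next lemma achieves this for many pairs at once through the objective, using the offset between two grids.

**Lemma 5** *Let $g,p,q,k$ be positive integers with $4^k\le\min\{p,q\}$. Let $y\in qgZ$ and $z\in pgZ$ be variables that admit switches of steps $qg$ and $pg$, respectively. Suppose that $\theta=(z-y)/g$ satisfies $0\le\theta\le4^k-1$. Let $s_j,t_j$, $j=0,\dots,k-1$, be switches at $y$. There is a representable function $\Pi$, with a representation of size polynomial in $k$ apart from $k$ new switches at $z$, such that $\Pi=0$ when*

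$$t_j=1-s_j\ \ \forall j\qquad\text{and}\qquad \theta=\sum_j4^js_j, \tag{7}$$

*and $\Pi\ge1/18$ otherwise.*

**Proof** Let $A=\sum_j4^js_j$, $\bar A=\sum_j4^j(1-t_j)$, and $e_j=s_j+t_j-1$. Define

$$\Pi=(\theta-A)(\theta-\bar A)+\frac12\sum_j16^je_j^2 .$$

If $e=0$, then $\Pi=(\theta-A)^2$, which is $0$ under (7) and at least $1$ otherwise. If $e\ne0$, let $j$ be the largest index with $e_j\ne0$. Then $|A-\bar A|=|\sum_l4^le_l|\le\frac43\,4^j$, and

$$\Pi\ge-\frac14(A-\bar A)^2+\frac12\,16^j\ge\Big(\frac12-\frac49\Big)16^j\ge\frac1{18}.$$

It remains to represent $\Pi$. Since $e_j^2=1-s_j-t_j+2s_jt_j$, the products $s_jt_j$ cancel. Up to an affine function, $\Pi$ equals

$$\theta^2-\sum_j4^js_j\theta-\sum_{j\ne l}4^{j+l}s_jt_l+\sum_j4^jt_j\theta. \tag{8}$$

Lemma 4 represents $\theta^2$. Lemma 3(b) represents $-s_j\theta$, by taking $x=z$, because $0\le z-y\le qg$. It also represents $-s_jt_l$, by taking for $x$ the variable $y+qg\,t_l$ of the switch $t_l$.

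The last sum in (8) has the wrong sign for a switch at $y$, so we copy $t_j$ to $z$. Let $y'=y+qg\,t_j$, add a switch $t'_j$ at $z$ with variable $z'=z+pg\,t'_j$, and impose

$$4^k-q\le\frac{z'-y'}{g}\le p-1. \tag{9}$$

The middle term is $\theta+pt'_j-qt_j$. It is at least $p$ when $(t'_j,t_j)=(1,0)$, and at most $4^k-1-q$ when $(t'_j,t_j)=(0,1)$. It satisfies (9) when $t'_j=t_j$, because $4^k\le\min\{p,q\}$. So (9) is equivalent to $t'_j=t_j$.

Finally, $-pg\le y-z\le0$, and Lemma 3(b) represents $-t'_j(y-z)=g\,t_j\theta$. □

A *term* is a conjunction of literals on distinct Boolean variables.

**Theorem 2** *Let $B$ be any capacity vector and let $n\ge\langle B\rangle$. Let $\mathcal T$ be a list of terms on $k\le\lceil\frac16\log_2\kappa(B,n)\rceil$ Boolean variables. In time polynomial in $n$ and $|\mathcal T|$, one can construct an instance of $Opt(c,S)$ with capacities $B$ whose optimal value, up to a known additive constant, is minus the largest number of terms of $\mathcal T$ that hold simultaneously.*

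**Proof** For each level $i=2,\dots,m$, let

$$k_i=\max\big\{\lfloor\log_2\min\{p_i,n\}\rfloor,\ \lfloor\log_4\min\{p_i,q_i\}\rfloor\big\}.$$

If $p_i=1$, then the $i$th factor of $\kappa$ is $1$. Otherwise $k_i\ge1$, and

$$\min\{p_i,nq_i\}\le\min\{p_i,n\}\cdot\min\{p_i,q_i\}<2^{k_i+1}4^{k_i+1}\le64^{k_i}.$$

Hence $\sum_ik_i\ge k$. We store $k_i$ bits at level $i$, and use $k$ of all these bits as the Boolean vector $\sigma$.

*The common variables.* Take variables $Y_i\in L_iZ$, $i=1,\dots,m$, with

$$0\le Y_{i-1}-Y_i\le L_i-L_{i-1},\qquad i=2,\dots,m.$$

The digits $d_i=(Y_{i-1}-Y_i)/L_{i-1}$ range independently over $\{0,\dots,p_i-1\}$. Write $X=Y_1$. For each $\tau\in\mathcal T$, take a variable $x_\tau$ such that $\xi_\tau=x_\tau-X$ lies in $[0,1]$. Then

$$0\le X-Y_i\le x_\tau-Y_i\le L_i\qquad\forall i. \tag{10}$$

For each bit $\sigma_l$, we now express the products $\pm\sigma_l\xi_\tau$. There are two kinds of level.

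*Levels with $2^{k_i}\le\min\{p_i,n\}$.* Add the difference constraint $d_i\le2^{k_i}-1$. The bits of the level are the binary digits of $d_i$.

For such a bit $\sigma_l$, let $\phi_l$ be a continuous function on $[0,2^{k_i}L_{i-1}]$ whose slope on $[dL_{i-1},(d+1)L_{i-1}]$ is the corresponding binary digit of $d$. It has at most $n$ pieces. By (10) for $i-1$, both $X-Y_i$ and $x_\tau-Y_i$ lie in the piece with $d=d_i$. Therefore

$$\sigma_l\xi_\tau=\phi_l(x_\tau-Y_i)-\phi_l(X-Y_i). \tag{11}$$

By (10) and Lemma 3(c), this function and its negative are representable.

*The other levels.* Here $k_i\ge1$ and $4^{k_i}\le\min\{p_i,q_i\}$. Let $g=\gcd(L_{i-1},B_i)$, so that $L_{i-1}=q_ig$ and $B_i=p_ig$. Put $y=Y_{i-1}$, and add a variable $z\in B_iZ$ with $0\le z-y\le g(4^{k_i}-1)$. Add the switches $s_j,t_j$ of Lemma 5, and denote the resulting function by $\Pi_i$. The bits of the level are the $s_j$.

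Every integer $\theta$ in the allowed range occurs. Indeed, $y+g\theta\in B_iZ$ if and only if $q_id_i+\theta\equiv0\pmod{p_i}$, and this congruence has a solution $d_i$ because $p_i$ and $q_i$ are coprime. Hence every vector $s$ occurs with $\Pi_i=0$.

By (10) and Lemma 3(b), the function

$$-s_j(x_\tau-y)-t_j(X-y)+(X-y) \tag{12}$$

is representable. It is always at least $-L_m$, and it equals $-s_j\xi_\tau$ when $\Pi_i=0$. Exchanging $s_j$ and $t_j$ in (12) and adding $\xi_\tau$ gives a representable function that is always at least $-L_m$ and equals $s_j\xi_\tau$ when $\Pi_i=0$.

*The objective.* Let $\Pi=\sum_i\Pi_i$, summed over the levels of the second kind. On the points with $\Pi=0$, the pair $(\sigma,\xi)$ takes all values in $\{0,1\}^k\times[0,1]^{\mathcal T}$. At all other points, $\Pi\ge1/18$.

Let $\nu_\tau(\sigma)$ be the number of false literals of $\tau$. This is an affine function of $\sigma$, with coefficients $0,\pm1$ and a nonnegative constant term. By (11) and (12), there is a representable function $\psi_\tau\ge-1-kL_m$ such that

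$$\psi_\tau=\xi_\tau\,(\nu_\tau(\sigma)-1)\qquad\text{when }\Pi=0. \tag{13}$$

The minimum of (13) over $\xi_\tau$ is $-1$ if $\tau$ holds, and $0$ otherwise.

We minimize $W\Pi+\sum_\tau\psi_\tau$, with $W=1+18|\mathcal T|(1+kL_m)$. Points with $\Pi>0$ have positive value, so the minimum is attained with $\Pi=0$ and has the stated value.

Since $m\le n$ and $\sum_ik_i\le\log_2L_m\le n$, all the representations have polynomial size and can be constructed in polynomial time. □

To encode a 3-CNF formula, replace each clause by the at most seven terms that list the satisfying assignments of its variables. At most one of these terms holds at a time. The formula is thus satisfiable if and only if the maximum in Theorem 2 equals the number of clauses.

For $B=(q,q+1)$ we have $\kappa=q+1$. Taking $q=64^k$ gives the following.

**Corollary 2** *$Opt(c,S)$ is NP-hard for two capacities $q$ and $q+1$, where $q$ is part of the input.* □

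A class of capacity vectors can be arbitrarily sparse, and need not be decidable. To treat all classes, we use the following nonuniform form of the exponential time hypothesis [12].

**Hypothesis H** *There is $\gamma>0$ such that, for all sufficiently large $k$, every Boolean circuit that decides satisfiability of 3-CNF formulas on $k$ variables has at least $2^{\gamma k}$ gates.*

**Theorem 3** *Assume Hypothesis H.*

*(a) There are constants $C,\varepsilon>0$ with the following property. If $n\ge\langle B\rangle$ and $\kappa(B,n)\ge n^C$, then every circuit that solves the decision version of $Opt(c,S)$, for all instances with capacities $B$ and length at most $n^C$, has at least $\kappa(B,n)^\varepsilon$ gates.*

*(b) Let $\mathcal B$ be any class of capacity vectors. Then $Opt(c,S)$, on arbitrary graphs with $B\in\mathcal B$, is solvable in polynomial time if and only if there is a constant $C'$ such that*

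$$\kappa(B,n)\le n^{C'}\qquad\forall B\in\mathcal B,\ n\ge\langle B\rangle. \tag{14}$$

*The sufficiency of (14) does not need Hypothesis H.*

**Proof** For (a), let $k=\lceil\frac16\log_2\kappa\rceil\le n$. A 3-CNF formula on $k$ variables has $O(n^3)$ distinct clauses. So the reduction of Theorem 2 is computed by a circuit with at most $n^{C_0}$ gates and outputs, for an absolute constant $C_0$.

Choose $C\ge C_0$ so large that $\kappa\ge n^C$ implies both that Hypothesis H applies to $k$ and that $2\le n^{C_0}\le2^{\gamma k/2}$. Composing the reduction with a circuit for $Opt(c,S)$ shows that the latter has at least

$$2^{\gamma k}-2^{\gamma k/2}\ge2^{\gamma k/2}\ge\kappa^{\gamma/12}$$

gates.

For (b), sufficiency follows from Theorem 1, with $n$ equal to the length of the input. Conversely, a polynomial algorithm gives circuits of size $n^{O(1)}$ for the instances in (a). Hence, for every $B\in\mathcal B$ and $n\ge\langle B\rangle$, either $\kappa<n^C$ or $\kappa^\varepsilon\le n^{O(1)}$. This proves (14). □

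Since $\kappa(B,n^C)\le\kappa(B,n)^C$, Theorem 1 solves the instances in (a) in time $\kappa(B,n)^{O(1)}$. The upper and lower bounds therefore differ only in the constant exponent.

The construction also gives an unconditional limit on the polar approach of [21]. By the polar we mean the cone of all valid inequalities.

**Corollary 3** *Let $n\ge\langle B\rangle$ and $\kappa=\kappa(B,n)>64$. There is a set $S$ with capacities $B$ and size polynomial in $n$ such that every extended formulation of $\mathrm{conv}(S)$, or of its polar, has at least $\kappa^{1/11}$ inequalities.*

**Proof** Let $k=\lceil\frac16\log_2\kappa\rceil\ge2$, and let $\mathcal T$ consist of the four terms on each pair of Boolean variables. Let $\Lambda_0$ and $\Lambda_\tau$ be the affine functions that represent $\Pi$ and $\psi_\tau$ in the proof of Theorem 2. Let $\chi_\tau(\sigma)\in\{0,1\}$ indicate whether $\tau$ holds.

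The inequality $\Lambda_0\ge0$ is valid for $S$. By (13), the points of $S$ on the face $\Lambda_0=0$ satisfy $\Lambda_\tau\ge-\chi_\tau(\sigma)$. On this face, the four functions $\Lambda_\tau$ of any pair therefore sum to at least $-1$.

Take the subface on which all these sums equal $-1$. Its points in $S$ satisfy $-\Lambda_\tau=\chi_\tau(\sigma)$ for all $\tau$, and every $\sigma$ occurs. So the subface maps affinely onto the correlation polytope $\mathrm{conv}\{\sigma\sigma^T:\sigma\in\{0,1\}^k\}$. Every extended formulation of that polytope has at least $1.5^k$ inequalities [13], and $1.5^k\ge\kappa^{1/11}$.

By linear programming duality, an extended formulation of the polar gives one of $\mathrm{conv}(S)$ with no more inequalities. □

## 4 Pure Integer Sets and Further Research

In this section we take $m=2$ and $V_0=\emptyset$. Lemma 4 is then unavailable, and Theorem 4 shows that the continued fraction of $B_2/B_1$ takes over the role of $\kappa$. We close with some open questions.

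After dividing by $\gcd(B_1,B_2)$ and rounding the right-hand sides, we may assume that $B=(q,p)$ with $p$ and $q$ coprime. Let $p/q=[a_0;a_1,\dots,a_r]$ be the expansion given by Euclid's algorithm, and define

$$\lambda=\lambda(B,n)=\prod_{j=1}^r\min\{a_j+1,\,n\}.$$

Let $P_j/Q_j$ be the convergents, with $P_{-1}=1$ and $Q_{-1}=0$. Put $\delta_j=pQ_j-qP_j$ and $\Delta_j=|\delta_j|$. We use the standard facts that $q=\Delta_{-1}>\Delta_0>\dots>\Delta_r=0$ and that, for $1\le j\le r$,

$$Q_j=a_jQ_{j-1}+Q_{j-2},\qquad \Delta_{j-2}=a_j\Delta_{j-1}+\Delta_j,\qquad Q_j\Delta_{j-1}\le q, \tag{15}$$

$$|pz-qy|\ge\Delta_{j-1}\qquad\text{for all integers } y,z\text{ with }0<z<Q_j. \tag{16}$$

**Theorem 4** *Consider instances with two capacities and no continuous variables.*

*(a) $Opt(c,S)$ can be solved with $(n\lambda)^{O(1)}$ arithmetic operations.*

*(b) Theorem 2 holds for these instances with the condition on $k$ replaced by $k\le\frac1{14}\log_2(\lambda/n^2)$.*

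*(c) Under Hypothesis H, Theorem 3 holds for these instances with $\lambda$ in place of $\kappa$.*

**Proof** We write the variables as $qy_u$ and $pz_v$, with $y_u$ and $z_v$ integer.

(a) Restrict the variables to a box, and choose $W$, as in the proof of Theorem 1. A constraint between the two types of variable has the form $y_u\ge\omega(z_v)$ or $y_u\le\omega(z_v)$, where $\omega(z)=\lceil(pz+b)/q\rceil$ for some integer $b$. We replace it by the penalty $W(\omega(z_v)-y_u)^+$ or $W(y_u-\omega(z_v))^+$, respectively. The other constraints are penalized as in (4). Each $\omega$ is nondecreasing, so the resulting function $f$ is finite and submodular. As before, it suffices to minimize $f$ over the integer points of the box.

A box has *order $i$* if, on the box, every $\omega$ agrees with a known function $\lceil(P_iz+b')/Q_i\rceil$, with $b'$ integer. The initial box has order $r$. On a box of order $i$, one additional integer variable per penalty turns the minimization of $f$ into an instance with capacities $Q_i$ and $P_i$. This instance has at most $n$ variables and $O(n)$ constraints.

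If $a_1,\dots,a_i<n$, we solve this instance by Theorem 1. Its parameter $\kappa$ is $O(nQ_i)$, and $Q_i\le\prod_{l=1}^i(a_l+1)$.

Otherwise, let $j\in\{1,\dots,i\}$ be the largest index with $a_j\ge n$. By Lemma 1 with $L=P_iQ_i$, solving the linear relaxation restricts each $z_v$ to an interval of length at most $2nQ_i$. For integers $y$ and $z$,

$$qy-pz\ge b\iff Q_{j-1}y-P_{j-1}z\ge\left\lceil\frac{Q_{j-1}b+\delta_{j-1}z}{q}\right\rceil. \tag{17}$$

By (15), the ceiling in (17) changes at most $2nQ_i/Q_j+1$ times on such an interval. Cut the interval of each $z_v$ at these changes, for all functions $\omega$ that involve $z_v$. This gives $O(n^2Q_i/Q_j)$ cells in total. By (17), each choice of cells defines a box of order $j-1$. We find the best choice by Lemma 2, solving these boxes recursively.

The number of operations and recursive calls at this step is polynomial in

$$n\,\frac{Q_i}{Q_j}\le\prod_{l=j}^i\min\{a_l+1,n\}.$$

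Multiplying over the steps of the recursion gives $(n\lambda)^{O(1)}$. The lengths of the numbers are bounded as in Theorem 1.

(b) Split $\{1,\dots,r-2\}$ into residue classes modulo $7$. One class $J$ satisfies

$$\prod_{j\in J}\min\{a_j+1,n\}\ge(\lambda/n^2)^{1/7}.$$

For $j\in J$, let $k_j=\lfloor\log_2\min\{a_j+1,n\}\rfloor\ge1$. Since $\min\{a_j+1,n\}\le4^{k_j}$, we have $\sum_{j\in J}k_j\ge k$.

All the variables named below are of type $z$. We say that $z$ *has a residue in* an interval $I$ if $pz-qy\in I$ for some integer $y$. This is imposed with one new variable of type $y$ and two difference constraints.

Let $\eta_j=\Delta_{j+5}$ if $j+7\in J$, and $\eta_j=0$ otherwise. Take variables $X$ and $Z_j$, $j\in J$, such that $Z_j$ has a residue in $[-\eta_j,\eta_j]$ and

$$0\le X-Z_j\le2^{k_j}Q_{j-1}-1 .$$

Define $d_j=\lfloor(X-Z_j)/Q_{j-1}\rfloor$. By (15),

$$2^{k_j}Q_{j-1}\le(a_j+1)Q_{j-1}\le 2Q_j\le Q_{j+2}. \tag{18}$$

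We first show that every vector of digits with $0\le d_j<2^{k_j}$ occurs. Put

$$X=\sum_{l\in J}d_lQ_{l-1},\qquad Z_j=\sum_{l\in J,\ l>j}d_lQ_{l-1}.$$

Induction on $j$, using (18), gives $d_jQ_{j-1}\le X-Z_j<(d_j+1)Q_{j-1}$. Moreover, $Z_j$ has the residue $\sum_{l\in J,\,l>j}d_l\delta_{l-1}$, whose absolute value is at most

$$\sum_{l\in J,\ l>j}a_l\Delta_{l-1}=\sum_{l\in J,\ l>j}(\Delta_{l-2}-\Delta_l)\le\eta_j .$$

Next, we show that $Z_j$ admits switches of step $Q_{j+2}$. Let $I$ be the smallest interval containing $[-\eta_j,\eta_j]$ and its translate by $\delta_{j+2}$. Its length is $2\eta_j+\Delta_{j+2}$, which is less than $\Delta_{j+1}$. This is immediate when $\eta_j=0$, and otherwise it follows from

$$\Delta_{j+1}\ge\Delta_{j+2}+\Delta_{j+3}>\Delta_{j+2}+2\Delta_{j+5}.$$

Require that $0\le Z'-Z_j\le Q_{j+2}$ and that $Z'$ have a residue in $I$. Both endpoint values of $Z'$ are feasible, and (16) excludes all others.

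Now take integer variables $x_\tau$ with $\xi_\tau=x_\tau-X\in\{0,1\}$, and let the bits be the binary digits of the $d_j$. Equation (11) holds with $Z_j$ and $Q_{j-1}$ in place of $Y_i$ and $L_{i-1}$. Lemma 3(c) applies by (18). The variables $w$ in its proof take integer values at their minima, so they can be declared integer. Minimizing $\sum_\tau\xi_\tau(\nu_\tau(\sigma)-1)$ completes the reduction.

(c) When $\lambda\ge n^4$, part (b) permits $k=\lfloor\frac1{28}\log_2\lambda\rfloor$, and $k=O(n)$. The proof of Theorem 3 then applies with different constants. □

**Example 3** For $B=(q,q+1)$ with $q\ge2$, the continued fraction is $[1;q]$, so $\lambda\le n$. The pure integer problem is therefore polynomial, while the mixed-integer problem is NP-hard by Corollary 2. For consecutive Fibonacci numbers, $\lambda\ge2^r$ and $r$ is proportional to $\langle B\rangle$. For these capacities even the pure integer problem is NP-hard. □

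Three questions remain open. The first is to find the analogue of $\lambda$ for pure integer sets with three or more capacities, where simultaneous approximation should replace continued fractions.

The second concerns the graph. Our lower bounds fix the capacities and let the graph vary. With arbitrarily many divisible capacities, stars are polynomial and trees are NP-hard, and it would be useful to know the boundary between the two.

Finally, the exponent in Theorem 1 is large, because the algorithm nests general submodular minimizations. An algorithm based directly on network flows would be of practical interest, even for two or three divisible capacities.
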